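# A square law for example based explanations: convex models, local interpolation and smooth networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An example based explanation cites a few training points for each prediction. Call it *faithful* if deleting any uncited points and rerunning the method, with the same random seed, leaves the prediction unchanged. We compare arbitrary faithful rules with *active set* rules, a subclass containing nearest neighbors, support vector machines and non negative kernel (NNK) interpolation on fixed features. In three settings we prove matching upper and lower bounds, which show that $k$ faithful citations are worth $k^2$ active set citations.

1. For any bounded linear functional on a dominated convex model, one explicit modulus gives the minimax error of both types of rule, up to universal constants, at every sample size $N$ and budget $k$.
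2. For binary labels with an $\alpha$-Hölder regression function on $[0,1]^d$, $\alpha\le1$, the two errors have order $N^{-\alpha/(2\alpha+d)}+1/k$ and $N^{-\alpha/(2\alpha+d)}+1/\sqrt k$.
3. Consider a smooth network trained by full batch gradient descent, with bounded derivatives and bounded training time. A faithful rule reproduces its output to root mean square error $O(1/k)$ on every data set, in expected polynomial time. If the output depends on the data and $N/k$ is large enough, this order is optimal, and the optimal order for active set rules is $1/\sqrt k$.

## I. Introduction

A common way to explain a prediction is to show the training examples responsible for it. These may be nearest neighbors in a learned embedding [2], or examples with large influence [3]. Shekkizhar and Ortega [1] propose the vertices of a local polytope, selected by NNK. They argue that this set is small and stable, and their experiments suggest that using it costs no accuracy. This raises a question about all such methods: how many examples must a prediction cite, if those examples are really to account for it?

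We ask that the prediction survive the deletion of any uncited examples. This is the condition defining stable sample compression [6], [7], imposed separately at each query. Neighbor methods satisfy it, but averaging $k$ noisy labels leaves an error of order $1/\sqrt k$. Accordingly, the minimax optimal interpolators of [4], [5] use about $N^{2\alpha/(2\alpha+d)}$ neighbors.

We show that this cost comes from a further property of neighbor methods: whether a new example would be cited can be decided from the examples already cited. We call faithful rules with a stable cited set and this property *active set rules*. In the three settings above, giving up the property reduces the necessary number of citations to its square root, and no faithful rule does better. The lower bounds allow the selection to use all the labels and unlimited computation.

Two consequences stand out. A linear model on $d$ independent uniform binary features can be explained, to constant accuracy, with $O(\sqrt d)$ examples per query once $N$ is a large multiple of $d$. This is far fewer than the $d+1$ vertices of a simplex. For networks, our rule is faithful to the whole computation, including the training of the embedding.

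Work on stable compression has mostly concerned generalization bounds [6]–[8], or the size of a single set that encodes an entire hypothesis [9]. Blum et al. [10] study certificates for individual queries, which prove a label correct under a bounded number of corruptions. Statistical limits of training data selection are studied in [11], and Steinwart [12] bounds the number of support vectors from below. Coresets such as kernel thinning [13] improve on random sampling, but their output can change when a discarded point is deleted. To our knowledge, the characterizations below are new.

Several of our tools are borrowed. Hashing tuples to amplify a gap between counts goes back to Goldwasser and Sipser [15]. The closest precursor of our upper bound is the approximation of majority by formulas of width $O(\sqrt n)$, due to O'Donnell and Wimmer [16] and based on a construction of Talagrand. Our efficient version uses the tree of lists of Wagner [17]. The active set lower bound is related to the subcube partition inequality of [19]. The use of a modulus and its dual follows [20]–[22], and the network construction uses a classical one step correction [23].

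## II. Preliminaries and Background

### A. Statistical setup

A data set $S$ is a finite set of examples $(i,z_i)$ with distinct indices $i\in\mathbb N$. Deleting examples does not change the remaining indices. A sample from $P$ has indices $1,\dots,N$ and independent $z_i\sim P$. We write $Pg=\int g\,dP$, $P_S$ for the empirical distribution, and $\|U\|_q=(\mathbb E|U|^q)^{1/q}$.

A *rule* receives a query $x$, a random seed independent of the data, and a data set $S$. It returns a prediction $f(S)$ and a cited set $T(S)\subseteq S$. All maps are measurable. A rule may be designed for a given model and sample size. Running times assume real arithmetic and random access to the seed.

### B. Faithful and active set rules

**Definition 1.** Each condition below is required for every fixed query and seed.

- A rule is *faithful* if $f(S')=f(S)$ whenever $T(S)\subseteq S'\subseteq S$.
- It is *stable* if, in addition, $T(S')=T(S)$ for these $S'$.
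- It is an *active set rule* if it is stable and, for every $S$ and every example $e$ with a new index,
$$e\in T(S\cup\{e\})\iff e\in T(T(S)\cup\{e\}).\tag{1}$$

Condition (1) is a form of the locality axiom of violator spaces [14].

Running stable rules side by side, combining their outputs and citing the union gives a stable rule. This remains true if the parameters of one rule are set by the output of an earlier one. Running active set rules side by side gives an active set rule. Indeed, each component cites the same set on $S$ and on $T(S)$, so it treats a new example in the same way on both.

For an integer budget $k\ge1$, we write throughout
$$\delta=\begin{cases}1/k&\text{for faithful rules,}\\ 1/\sqrt k&\text{for active set rules.}\end{cases}\tag{2}$$

### C. NNK and related methods

Given a fixed feature map $\phi$, NNK solves
$$\min_{c\ge0}\Big\|\phi(x)-\sum_i c_i\phi(x_i)\Big\|^2$$
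and averages the labels with weights $c_i$. Suppose the kernel is strictly positive definite and all examples are candidates, with repeated features represented by their lowest index. Citing the support of $c$ then gives an active set rule. Removing a zero coordinate preserves the minimizer, and the optimality condition for a new coordinate depends only on the current residual.

Any function of a fixed number of nearest neighbors, with ties broken by index, is an active set rule when those neighbors are cited. This covers NNK with a preliminary neighbor search. The soft margin support vector machine without offset, with a fixed penalty per example, is also an active set rule when it cites the examples of margin at most one.

## III. The Cost of a Faithful Explanation

All proofs are in the supplementary material. The upper bounds start from a rule for estimating sums.

**Proposition 1.** *Fix a function $w\ge0$ and let $W=\sum_{(i,z_i)\in S}w(z_i)$. For every integer $K\ge4$ there are rules that cite at most $K$ examples and return $\hat W\ge0$, with $\hat W=0$ exactly when $W=0$, such that on every data set*
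$$\|\hat W-W\|_2\le\varepsilon W.$$
*The expectation is over the seed, and one can take either*

*(a) a stable rule with $\varepsilon=12/K$ and expected running time polynomial in $|S|$ and $K$, or*

*(b) an active set rule with $\varepsilon=\sqrt{2/K}$.*

*Remark 1.* Part (b) is a standard sketch; see [18]. For the idea behind (a), give every $K$-tuple of examples an exponential clock whose rate is the product of its weights, and cite the first tuple to ring. The winning time has rate $W^K$. It therefore determines $W^K$ within a constant factor, and $W$ within a factor $1+O(1/K)$. The proof replaces these exponentially many clocks by a tree that can be searched efficiently.

Proposition 1 also gives weighted averages. For values $y_i\in[0,1]$ and $k\ge8$, estimate $a=\sum w_iy_i$ and $b=\sum w_i(1-y_i)$ with $K=\lfloor k/2\rfloor$. Return $\hat r=\hat a/(\hat a+\hat b)$, or $1/2$ if $a+b=0$. The identity
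$$\hat r(a+b)-a=(1-\hat r)(\hat a-a)-\hat r(\hat b-b)$$
shows that, when $a+b>0$, both types of rule satisfy
$$\Big\|\hat r-\frac{\sum w_iy_i}{\sum w_i}\Big\|_2\le\varepsilon\le36\,\delta.\tag{3}$$

The lower bounds come from the following comparison.

**Lemma 1.** *Let $dQ=(1+s)\,dP$, where $s=s_1+s_2$ and*
$$Ps_1=Ps_2=0,\qquad |s|\le\tfrac12,\qquad |s_1|\le\Delta\le\tfrac12,\qquad NPs_2^2\le\rho^2.$$
*Suppose $\mathbb E|T|\le k$ for samples of size $N$ from both $P$ and $Q$. Then the total variation distance between the two laws of $f$ is at most*

*(a) $2\Delta k+3\rho$ for a faithful rule;*

*(b) $\sqrt{2\Delta^2k+\rho^2}$ for an active set rule.*

### A. A general bound for convex models

Let $\mathcal P$ be a convex set of distributions with densities with respect to a $\sigma$-finite measure $\nu$. Let $\theta:\mathcal P\to\mathbb R$ be bounded and linear under mixtures. An example is the value of the regression function at a query, when the input distribution is known and the function ranges over a bounded convex class. Define
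$$H_\delta(P,Q)=\int\frac{\big(|p-q|-\delta(p+q)\big)_+^2}{p+q}\,d\nu,$$
$$\omega(N,\delta)=\sup\big\{\theta(P)-\theta(Q):\ P,Q\in\mathcal P,\ H_\delta(P,Q)\le1/N\big\}.$$

Let $R(N,k)$ be the infimum of $\sup_{P\in\mathcal P}\|f(S)-\theta(P)\|_2$ over rules of the given type that satisfy $\mathbb E|T|\le k$ under every $P\in\mathcal P$.

**Theorem 1.** *For every such $\mathcal P$ and $\theta$, all $N,k\ge1$, and both types of rule in (2),*
$$\frac{\omega(N,\delta)}{74}\le R(N,k)\le36\,\omega(N,\delta).$$
*The upper bounds are attained by stable rules that never cite more than $k$ examples. In particular, with universal constants,*
$$R_{\rm faithful}(N,k)\asymp R_{\rm active\ set}(N,k^2).$$

*Remark 2.* The quantity $H_0$ is equivalent to the squared Hellinger distance, so $\omega(N,0)$ is equivalent to the modulus of Donoho and Liu [20]. A citation budget hides relative changes of size $\delta$ in the density. Sampling noise then acts on the remaining difference.

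**Corollary 1.1.** *Let $X$ be uniform on $\{-1,1\}^d$ and $P(Y=1\mid X)=(1+\langle\beta,X\rangle)/2$, where $\sum_j|\beta_j|\le1$. Let $\theta$ be this probability at a query $x\in\{-1,1\}^d$. For universal constants $c,C>0$,*
$$c\min\Big\{1,\ \sqrt d\Big(\frac{\delta}{\sqrt{\ln 4N}}+\frac1{\sqrt N}\Big)\Big\}\le R(N,k)\le C\sqrt d\Big(\delta+\frac1{\sqrt N}\Big).$$

*Remark 3.* Suppose $N$ lies between a large multiple of $d$ and a polynomial in $d$. Up to logarithms, small constant error then takes $\sqrt d$ faithful citations, and $d$ active set citations.

### B. Local interpolation

Now let the input distribution $\mu$ on $[0,1]^d$ be unknown. Let $Y\in\{0,1\}$ and $\eta(x)=P(Y=1\mid X=x)$. Consider all distributions with
$$|\eta(x)-\eta(x')|\le A|x-x'|^\alpha,$$
where $A>0$ and $0<\alpha\le1$. The budget $\mathbb E|T|\le k$ must hold for each of them, averaged over the sample, the seed and an independent query $X\sim\mu$.

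**Theorem 2.** *For both types of rule in (2), the minimax values of $\|\hat\eta(X)-\eta(X)\|_2$ and of the expected excess classification risk have order*
$$N^{-\alpha/(2\alpha+d)}+\delta,$$
*with constants depending only on $A,\alpha,d$. The upper bounds are attained by stable rules that never cite more than $k$ examples. For nonatomic $\mu$, they are also attained by rules that interpolate the training labels.*

*Remark 4.* The unconstrained minimax rate is thus attainable exactly when $k\gtrsim N^{\alpha/(2\alpha+d)}$ for faithful rules, and $k\gtrsim N^{2\alpha/(2\alpha+d)}$ for active set rules. For averages with label independent weights, such as NNK, the $1/\sqrt k$ regression bound is an elementary variance calculation. The theorem extends it to selections that depend on the labels.

### C. Networks trained by gradient descent

Let $G(\beta,z)$ be the gradient of the loss on example $z$ at network parameters $\beta$, and let $\varphi(\beta)$ be the scalar network output at the query. Fix $\beta_0$ and step sizes $\gamma_t\ge0$. Training on a finitely supported distribution $P$ gives
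$$\beta_{t+1}^P=\beta_t^P-\gamma_t\,PG(\beta_t^P,\cdot),\qquad \Psi(P)=\varphi(\beta_m^P).$$
The trained network predicts $\Psi(P_S)$. We assume the following.

1. The training time $\sum_{t<m}\gamma_t$ is at most $\tau$.
2. An open convex set contains the iterates for every $P$. On this set, uniformly in $z$, the quantities $|G|$, $\|\nabla G\|_{\rm op}$, $|\nabla\varphi|$ and the Lipschitz constants of $\nabla G$ and $\nabla\varphi$ are at most $L$.

The loss need not be convex. These assumptions hold for some $L$ and $\tau$ whenever the activations and loss are $C^3$, the data domain is compact and the number of steps is finite.

**Theorem 3.** *Under assumptions 1 and 2, the following hold for both types of rule in (2).*

*(a) For every $k\ge1$ there is a stable rule of the given type, citing at most $k$ examples, such that on every nonempty data set*
$$\|f(S)-\Psi(P_S)\|_2\le C(L,\tau)\,\delta.$$
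*The faithful rule has expected running time polynomial in $|S|$, $k$, $m$ and the cost of evaluating $G$, $\varphi$ and their derivatives.*

*(b) If $\Psi$ is not constant, there are $c,C'>0$, depending on $\Psi$, with the following property. For $N\ge C'k$, every rule of the given type with $\mathbb E|T(S)|\le k$ on all data sets has $\|f(S)-\Psi(P_S)\|_2\ge c\,\delta$ on some data set of size $N$.*

*Remark 5.* The faithful rule trains a pilot network on about $k/2$ random examples. It then corrects the pilot's prediction by the average influence of the full data set, estimated through (3). The constant depends on the size of the network only through $L$, although our bound on it is exponential in $L\tau$. The theorem supplies an exactly faithful predictor close to the network. It does not assert that the original training procedure is faithful.

## IV. Discussion and Future Work

In all three settings, the cost of a faithful explanation is the cost of failing to detect a relative change of size $1/k$ in the data distribution. For active set rules the corresponding size is $1/\sqrt k$.

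Faithfulness is a statement about dependence on the data. Our rules compute the prediction from the cited examples together with their indices and the seed, and we make no claim about how well a person could interpret this computation. Some questions remain open.

- Can the $1/k$ rate be attained by a simple deterministic rule that does not use indices?
- Does a sublinear bound like Corollary 1.1 hold when the feature distribution is unknown?
- For which networks can the constant in Theorem 3 be made polynomial in the training time?

## Supplementary Material

### A. Proof of Proposition 1

Ignore examples with $w_i=w(z_i)=0$. If none remain, return zero and cite nothing.

**Part (b).** The seed contains a unit rate Poisson process for each index. Divide the arrival times of example $i$ by $w_i$. Cite the owners of the first $K$ arrivals, breaking ties by index, and return $(K-1)/t_K$, where $t_K$ is the last of these times.

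Deleting an uncited example changes nothing. A new example is cited exactly when its first arrival precedes the current $K$th arrival, so (1) holds. Since $Wt_K$ has the Gamma$(K,1)$ law, $\hat W/W$ has mean one and variance $1/(K-2)\le2/K$.

**Part (a): construction.** By rounding down to a power of two, it suffices to prove the bound $6/K$ when $K=2^h\ge4$. Put $M=64K^3$ and take a complete binary tree with $K$ leaves. Each node has a collection of *items*, and each item has a time.

- For each leaf $v$ and index $i$, the seed contains an independent unit rate Poisson process $(\Gamma_{v,i,j})_{j\ge1}$. The items of $v$ are the pairs $(i,j)$ with $i$ present in $S$. Their times are $\Gamma_{v,i,j}/w_i$.
- For each internal node and each possible pair of items from its two children, the seed contains an independent coin with success probability $1/M$. If both child items are present and the coin succeeds, the pair is an item of the node. Its time is the later of the two times.

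Almost surely, all the processes are locally finite and every single index generates infinitely many items at every node. Discard the other seeds.

Select the earliest root item, breaking ties by a fixed enumeration, and let $t_*$ be its time. Cite the at most $K$ examples occurring in it and return
$$\hat W=M^{1-1/K}/t_*.$$
Deleting uncited examples removes only competing items, so the rule is stable.

**Accuracy.** Let $L_j$ count the items with time at most $rM/W$ at a node of height $j$. Then $L_0$ is Poisson$(rM)$. Given the independent counts $L',L''$ of the two children, $L_j$ is Binomial$(L'L'',1/M)$. Hence
$$\mu_j:=\mathbb EL_j=Mr^{2^j},\qquad \mathbb EL_j^2\le\mu_j+(\mathbb EL_{j-1}^2)^2/M^2.$$
The ratios $V_j=\mathbb EL_j^2/\mu_j^2\ge1$ satisfy $V_0\le e^{1/\mu_0}$ and $V_j\le V_{j-1}^2e^{1/\mu_j}$. With $\sigma=\sum_{j=0}^h2^{h-j}/\mu_j$, this and the second moment inequality give
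$$V_j\le e^\sigma,\qquad \Pr(L_h=0)\le1-1/V_h\le\sigma.\tag{4}$$

Write $\hat W=We^{-U/K}$. The event $U\le u$ is the event $L_h>0$ at the value of $r$ for which $\mu_h=e^u$. Markov's inequality gives $\Pr(U\le-u)\le e^{-u}$.

For $0\le u\le\ln M$ we have $r\le1$, so $\mu_j\ge\mu_{h-1}=\sqrt{Me^u}$ for $j<h$. By (4),
$$\Pr(U>u)\le e^{-u}+\frac{2K}{\sqrt{Me^u}}\le2e^{-u/2}.$$
At $r=1$, (4) gives $\Pr(U>\ln M)\le2K/M\le K^{-2}$.

The squared relative error $(e^{-U/K}-1)^2$ is at most $U^2e^{|U|/2}/K^2$ when $U<0$, and at most $\min(1,U^2/K^2)$ when $U\ge0$. Splitting into the three ranges of $U$,
$$K^2\,\mathbb E(\hat W/W-1)^2\le\int_0^\infty u^2e^{-u/2}du+\int_0^\infty4ue^{-u/2}du+1=33<36.$$

**Running time.** Process the leaf arrivals in time order. Whenever a node receives an item, test it against the existing items of its sibling. Stop after completing the arrival that creates the first root item.

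Let $C(r)$ count the leaf arrivals and pair tests up to time $rM/W$, if the process is run that far. Initialization and each of these operations take polynomial time, so it suffices to bound $\mathbb EC(r_*)$, where $r_*=Wt_*/M$. For $r\ge1$ we have $\sigma\le1$. Then (4) gives $\|L'L''\|_2\le eM^2r^K$, and therefore
$$\|C(r)\|_2\le2eKM^2r^K.$$

Let $r_n=1+a$ with $a=n/K$ and $n\ge1$. By the Chernoff bound, a Poisson or binomial variable with mean at least $M(1+a)$ falls below $M(1+a/2)$ with probability at most
$$\exp\Big(-\frac{Ma^2}{8(1+a)}\Big)\le e^{-4Kn}.$$
If both children of a node have at least $M(1+a/2)$ items, its conditional mean count is at least $M(1+a)$. A union bound over the nodes gives $\Pr(r_*>r_n)\le2Ke^{-4Kn}$. Since $r_n^K\le e^n$, Cauchy–Schwarz yields
$$\mathbb EC(r_*)\le\|C(r_1)\|_2+\sum_{n\ge1}\|C(r_{n+1})\|_2\sqrt{2K}\,e^{-2Kn}=O(KM^2).\qquad\blacksquare$$

### B. Proof of Lemma 1

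Let $p,q$ be densities of $P,Q$.

**Part (a).** Let $P'$ have density $p'=p(1+s_1)$. Couple samples $S$ from $P$ and $S'$ from $P'$ by a maximal coupling, independently at each index, and use the same seed for both.

Given $S$, example $i$ is unshared with probability $(1-p'/p)_+(z_i)\le\Delta$. Given $S'$, the corresponding probability is $(1-p/p')_+(z_i')\le\Delta$. If both cited sets lie in $S\cap S'$, faithfulness gives $f(S)=f(S\cap S')=f(S')$. Thus
$$\Pr\big(f(S)\ne f(S')\big)\le\mathbb E_P\min(1,\Delta|T|)+\mathbb E_{P'}\min(1,\Delta|T|).\tag{5}$$

Since $p'\ge p/2$,
$$\int(\sqrt q-\sqrt{p'})^2\le\int\frac{(q-p')^2}{p'}\le2Ps_2^2.$$
Squared Hellinger distance is subadditive over products, so $\mathrm{TV}(P'^N,Q^N)\le\sqrt2\rho$. We pay this once to replace $P'$ by $Q$ in the last term of (5), and once to replace it in the law of $f$. The total is at most $2\Delta k+2\sqrt2\rho$.

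**Part (b).** Fix the seed. For a data set $B$ with index set $I$ and $T(B)=B$, define for $i\notin I$
$$A_i(B)=\{z:(i,z)\notin T(B\cup\{(i,z)\})\}.$$
For a sample $S\supseteq B$, we claim that $T(S)=B$ exactly when $z_i\in A_i(B)$ for all $i\notin I$. Necessity follows from stability. For sufficiency, add the examples of $S\setminus B$ one at a time. Each is uncited by (1), and stability then keeps the cited set equal to $B$.

Every cited set satisfies $T(B)=B$. So under $P$ the cited set has density
$$\mathbf 1\{T(B)=B\}\prod_{i\in I}p(z_i)\prod_{i\notin I}P(A_i(B)),$$
and likewise under $Q$. Let $I$ now denote the index set of $T(S)$. The Kullback–Leibler divergence between the two laws of $T$ is
$$\sum_{i=1}^N\mathbb E_P\Big[\mathbf 1_{i\in I}\ln\frac{p(z_i)}{q(z_i)}+\mathbf 1_{i\notin I}\ln\frac{P(A_i(T))}{Q(A_i(T))}\Big].\tag{6}$$

Condition the $i$th term on the sample $S^{-i}$ without example $i$, and put $A=A_i(T(S^{-i}))$. By (1), $i\notin I$ exactly when $z_i\in A$, and in that case $T(S)=T(S^{-i})$.

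Let $s^A$ equal $s$ outside $A$, and equal the $P$-average of $s$ over $A$ inside $A$. The conditional value of the $i$th term is
$$-P\ln(1+s^A)\le P(s^A)^2\le2P(s_1^A)^2+2Ps_2^2.$$
Here we used $Ps^A=0$, the inequality $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$, and Jensen's inequality.

Because $Ps_1=0$, the quantity $|P(s_1\mathbf 1_A)|$ is at most both $\Delta P(A)$ and $\Delta P(A^c)$. Hence, with $0/0=0$,
$$P(s_1^A)^2=P(s_1^2\mathbf 1_{A^c})+\frac{(P(s_1\mathbf 1_A))^2}{P(A)}\le2\Delta^2P(A^c).$$

Finally, $\mathbb E\,P(A^c)=\Pr(i\in I)$. Summing in (6) and averaging over the seed, the joint laws of the seed and $T$ have divergence at most $4\Delta^2k+2\rho^2$. Since $f(S)=f(T(S))$, Pinsker's inequality completes the proof. $\blacksquare$

We will also use the following two point bound. If the laws of $f$ under $P$ and $Q$ are within total variation distance $1/2$, then for all real $a,b$,
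$$\max\{\mathbb E_P(f-a)^2,\ \mathbb E_Q(f-b)^2\}\ge(a-b)^2/8.\tag{7}$$
To see this, integrate $(f-a)^2+(f-b)^2\ge(a-b)^2/2$ against the minimum of the two laws.

### C. Proof of Theorem 1

Write $\omega=\omega(N,\delta)$ and $\Theta=\sup\theta-\inf\theta$.

**Lower bound.** Take $P_0,Q_0\in\mathcal P$ with $H_\delta(P_0,Q_0)\le1/N$, and let $P$ be their midpoint. Clipping $p_0-q_0$ at $\pm2\delta p$ gives
$$p_0-q_0=u+v,\qquad |u|\le2\delta p,\qquad \int v^2/p\le2/N.$$
Put $t=1/26$ and $Q=P+t(P_0-Q_0)\in\mathcal P$. Then $q=p(1+s_1+s_2)$, where
$$s_1=t\Big(\frac up-\int u\Big),\qquad s_2=t\Big(\frac vp-\int v\Big),\qquad |s_1+s_2|\le2t.$$

Lemma 1 applies with $\Delta=4t\delta$ and $\rho=\sqrt2\,t$. The total variation distance is at most $13t$ for faithful rules and $\sqrt{34}\,t$ for active set rules, so at most $1/2$ in both cases. By (7), the worst case error is at least $t|\theta(P_0)-\theta(Q_0)|/\sqrt8$. Taking the supremum over $P_0,Q_0$ gives $R\ge\omega/74$.

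**Upper bound.** Shrink a pair $P,Q$ towards its midpoint by a factor $t\in[0,1]$. This preserves $p+q$, multiplies $\theta(P)-\theta(Q)$ by $t$, and multiplies $H_\delta$ by at most $t^2$. For $t=\delta$ it makes $H_\delta$ zero, so $\omega\ge\delta\Theta$. A constant rule therefore suffices when $k<8$ or $\Theta=0$. Assume neither holds.

Put $B=N\Theta/2$. For $g\in L^\infty(\nu)$ with $|g|\le B$, define
$$F(g;P,Q)=\theta(P)-\theta(Q)-(P-Q)g+\delta(P+Q)|g|+\sqrt{(P+Q)g^2/N}.$$
We first show that $\min_gF\le2\omega$ for every pair $P,Q$. Write $H=H_\delta(P,Q)$. If $H\le4/N$, take $g=0$; shrinking by $1/2$ shows that $\theta(P)-\theta(Q)\le2\omega$. If $H>4/N$, take
$$g=B\,\operatorname{sign}(p-q)\,\frac{(|p-q|-\delta(p+q))_+}{p+q}.$$
Then $F\le\Theta-BH+B\sqrt{H/N}\le\Theta-BH/2\le0$.

Fan's theorem [24] allows $\min_g$ and $\sup_{P,Q}$ to be exchanged when $F$ is convex and lower semicontinuous in $g$ on a compact convex set, and concave in $(P,Q)$ on a convex set. Here the ball $\{|g|\le B\}$ is weak\* compact. The last two terms of $F$ are suprema of weak\* continuous linear functionals of $g$. In $(P,Q)$, $F$ is an affine function plus the square root of an affine function. Hence a single $g$ satisfies $F\le2\omega$ for all $P,Q$.

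For this $g$, put
$$b(P)=\theta(P)-Pg,\qquad e(P)=\delta P|g|+\sqrt{Pg^2/(2N)}.$$
Since $\sqrt{x+y}\ge\sqrt{x/2}+\sqrt{y/2}$, we have $\sup(b+e)-\inf(b-e)\le2\omega$. The midpoint $c$ of these two extremes satisfies
$$|b(P)-c|+e(P)\le\omega\quad\text{for all }P\in\mathcal P.\tag{8}$$

Apply Proposition 1 to the positive and negative parts of $g$, with $K=\lfloor k/2\rfloor$, and return
$$f=c+(\hat W_+-\hat W_-)/N.$$
Here $\varepsilon\le\min(3,36\delta)$. Using $\|P_S|g|\|_2\le P|g|+\sqrt{Pg^2/N}$ and then (8),
$$\|f-\theta(P)\|_2\le|b(P)-c|+\varepsilon P|g|+(1+\varepsilon)\sqrt{Pg^2/N}\le36\,\omega.\qquad\blacksquare$$

### D. Proof of Corollary 1.1

Put $\xi=\langle x,X\rangle$ and $g=(Y-\tfrac12)\xi$, so that $\theta(P)=\tfrac12+Pg$. If $H_\delta(P,Q)\le1/N$, clipping $p-q$ as above and applying Cauchy–Schwarz gives
$$(P-Q)g\le\delta(P+Q)|g|+\sqrt{(P+Q)g^2/N}\le\delta\sqrt d+\sqrt{d/(2N)}.$$

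For the lower bound take $\beta=\pm tx/d$ with $0<t\le1$. The two values of $\theta$ differ by $t$. By $\mathbb E\xi^2=d$ and Hoeffding's inequality,
$$H_\delta=2\,\mathbb E\big(t|\xi|/d-\delta\big)_+^2\le\min\big\{2t^2/d,\ 4e^{-\delta^2d/(2t^2)}\big\}.$$
This is at most $1/N$ if either $t\le\sqrt{d/(2N)}$ or $t\le\delta\sqrt{d/(2\ln4N)}$. Now apply Theorem 1. $\blacksquare$

### E. Proof of Theorem 2

Thresholding $\hat\eta$ at $1/2$ preserves the type of a rule and gives expected excess classification risk at most $2\|\hat\eta(X)-\eta(X)\|_2$. It therefore suffices to prove the upper bound for regression and the lower bound for classification.

**Upper bound.** A constant rule handles $k<8$. Otherwise, partition the cube into $m^d$ cells of side $1/m$. Let $\bar\eta(x)$ be the mean label in the cell of $x$, or $1/2$ if the cell is empty.

Condition on the inputs and the query, and suppose the query's cell contains $n$ examples. The mean squared error of $\bar\eta$ is then at most $1/(n+1)+A^2d^\alpha m^{-2\alpha}$. For a cell of probability $\pi>0$, we have $\mathbb E[1/(n+1)]\le1/(N\pi)$. Summing over cells,
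$$\|\bar\eta(X)-\eta(X)\|_2^2\le m^d/N+A^2d^\alpha m^{-2\alpha}.$$
Choose $m=\lceil N^{1/(2\alpha+d)}\rceil$ and apply (3), with $w$ the indicator of the query's cell. This adds at most $36\delta$ to the error.

To interpolate, modify the rule when the query equals a training input: cite only the lowest such index and return its label. Deleting uncited examples never changes which case applies, so stability is preserved. In the modified case, a new example is cited exactly when it matches the query and has a lower index. In the other case, it is cited exactly when it matches the query or the original rule cites it. Thus (1) is preserved too. For nonatomic $\mu$, the inputs are almost surely distinct and the risk is unchanged.

**Lower bound.** Every classifier has worst case expected excess risk at least $cN^{-\alpha/(2\alpha+d)}$ over this Hölder class. This is the classical bound [25, Theorem 3.5] with margin exponent zero.

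For the other term, let $\mu$ be uniform and take $\eta\equiv\frac12\pm a$ with $a=\delta/20$. Treat the query as part of the seed. Lemma 1 applies with $s_2=0$ and $\Delta=5a$, and bounds the total variation distance by $1/2$. Under one of the two distributions, the classifier therefore disagrees with the Bayes label with probability at least $1/4$. Its excess risk is then at least $a/2=\delta/40$. $\blacksquare$

### F. Proof of Theorem 3

Constants $C$ depend only on $L$ and $\tau$.

**Part (a): construction.** For $k<16$, the constant $\varphi(\beta_0)$ suffices, because its error is at most $L^2\tau$. Otherwise put $n=\lfloor k/2\rfloor$ and $P=P_S$.

The seed assigns independent uniform priorities to the indices, $n$ times independently. For each assignment, cite the example of $S$ with the lowest priority. This is an active set selection, and it gives $n$ independent draws from $P$. Let $Q$ be their empirical distribution. The active set rule returns $\Psi(Q)$.

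For the faithful rule, define $h_0^Q=0$ and
$$h_{t+1}^Q(z)=h_t^Q(z)-\gamma_t\Big[\big(Q\nabla G(\beta_t^Q,\cdot)\big)h_t^Q(z)+G(\beta_t^Q,z)\Big],$$
$$\psi_Q(z)=\big\langle\nabla\varphi(\beta_m^Q),\,h_m^Q(z)\big\rangle.$$
Define $h_t^P$ in the same way. We have $|h_t^Q|,|h_t^P|\le L\tau e^{L\tau}$, so $|\psi_Q|\le C$.

Rescale $\psi_Q$ to $[0,1]$ and apply (3) with unit weights, budget $n$ and an independent part of the seed. This gives an estimate $\hat\psi$ of $P\psi_Q$ with error at most $C/n$. Return
$$f=\Psi(Q)+\hat\psi-Q\psi_Q.$$
By Section II-B this rule is stable. It cites at most $2n\le k$ examples and has the stated running time. It remains to show that
$$\|\Psi(P)-\Psi(Q)\|_2\le C/\sqrt n,\qquad \|\Psi(P)-\Psi(Q)-(P-Q)\psi_Q\|_2\le C/n.\tag{9}$$

**Part (a): error.** Write $\beta_t=\beta_t^P$, which is deterministic, and $\beta_t'=\beta_t^Q$. Set
$$e_t=\beta_t-\beta_t',\qquad u_t=(P-Q)h_t^Q,\qquad v_t=(P-Q)h_t^P,$$
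$$b_t=(P-Q)G(\beta_t,\cdot),\qquad A_t=(P-Q)\nabla G(\beta_t,\cdot),$$
$$J_t=Q\nabla G(\beta_t,\cdot),\qquad J_t'=Q\nabla G(\beta_t',\cdot).$$

Each of $b_t$, $A_t$ and $v_t$ is an average of a fixed, bounded, centered function over the $n$ draws. Expand $\mathbb E|b_t|^4$ and $\mathbb E|A_tv_t|^2$ as $n^{-4}$ times sums over four draw indices. A term vanishes if some index occurs exactly once. At most $3n^2$ terms remain, each at most $C$. Therefore
$$\|b_t\|_4\le C/\sqrt n,\qquad \|A_tv_t\|_2\le C/n.\tag{10}$$

The definitions and Taylor's formula give
$$\begin{aligned}
e_{t+1}&=e_t-\gamma_t\big[b_t+Q(G(\beta_t,\cdot)-G(\beta_t',\cdot))\big],\\
v_{t+1}&=v_t-\gamma_t\big[b_t+J_tv_t+A_tv_t\big],\\
u_{t+1}&=u_t-\gamma_t\big[b_t+J_t'u_t-A_te_t+O(L|e_t|^2)\big].
\end{aligned}$$
The term $Q(G(\beta_t,\cdot)-G(\beta_t',\cdot))$ has norm at most $L|e_t|$, and it is within $L|e_t|^2$ of both $J_te_t$ and $J_t'e_t$.

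We use the discrete Grönwall inequality in the following form. If $y_0=0$ and $|y_{t+1}|\le(1+L\gamma_t)|y_t|+\gamma_tr_t$, then $\|y_t\|_q\le\tau e^{L\tau}\max_j\|r_j\|_q$. Apply it three times, together with (10).

1. With $y_t=e_t$ and $r_t=|b_t|$, we get $\|e_t\|_4\le C/\sqrt n$.
2. With $y_t=e_t-v_t$ and $r_t=|A_tv_t|+L|e_t|^2$, we get $\|e_t-v_t\|_2\le C/n$. Since $\|A_t\|_{\rm op}\le2L$, it follows that $\|A_te_t\|_2\le C/n$.
3. With $y_t=e_t-u_t$ and $r_t=|A_te_t|+C|e_t|^2$, we get $\|e_t-u_t\|_2\le C/n$.

Step 1 proves the first bound in (9). The second follows from steps 1 and 3, because
$$\Psi(P)-\Psi(Q)-(P-Q)\psi_Q=\langle\nabla\varphi(\beta_m'),\,e_m-u_m\rangle+O(L|e_m|^2).$$

**Part (b).** The function $\Psi$ is nonconstant on the simplex of distributions over some finite set, and it is continuously differentiable there. So there are an interior point $P$, atoms $z,z'$ and $a>0$ with the following property: throughout a ball $\mathcal U$ around $P$, moving mass from $z$ to $z'$ increases $\Psi$ at rate at least $a$.

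Obtain $Q$ from $P$ by moving mass $\epsilon=c_0\delta$. Choose $c_0$ so small that $Q$ lies in the concentric ball of half the radius and $|dQ/dP-1|\le\delta/4$.

For a faithful rule, use the coupling in (5) with $P'=Q$. The sample $S'$ is obtained from $S$ by changing a Binomial$(N,\epsilon)$ number of copies of $z$ into $z'$, and $f(S)=f(S')$ with probability at least $1/2$. Suppose $N\ge C'k$ with $C'$ large. By Chebyshev's inequality, with probability at least $3/4$ both empirical distributions lie in $\mathcal U$ and at least $N\epsilon/2$ examples change. Hence, with probability at least $1/4$,
$$f(S)=f(S')\quad\text{and}\quad\Psi(P_{S'})-\Psi(P_S)\ge a\epsilon/2.$$
The two mean squared errors sum to at least $(a\epsilon)^2/32$. Some data set therefore has root mean square error at least $a\epsilon/8$.

For an active set rule, Lemma 1(b) and (7) show that, under one of $P$ and $Q$, the prediction is at distance at least $a\epsilon/\sqrt8$ in $\|\cdot\|_2$ from the value of $\Psi$ at that distribution. The first bound in (9) holds for independent draws from any finitely supported distribution, so $\Psi(P_S)$ is within $C/\sqrt N$ of that value. For $N\ge C'k$ with $C'$ large, $C/\sqrt N\le a\epsilon/6$. By the triangle inequality, some data set has root mean square error at least $a\epsilon/6$. $\blacksquare$
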